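# The price of a generative model for planning in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder it is to find an $\epsilon$-optimal action in a discounted Markov decision process when the model can only be sampled. For every number of actions, finite number of next states and discount factor, we prove that the minimax complexity is $(1/\epsilon)^{\beta+o(1)}$ with a full model and $(1/\epsilon)^{\max(2,\beta)+o(1)}$ with a generative model, with the same $\beta$. Revealing all transition probabilities in advance does not change $\beta$. In particular, for $K$ actions and discount factor $\gamma\ge 1/\sqrt K$, known dynamics and noiseless rewards give no polynomial advantage over a noisy simulator. The proof turns an optimal tree search algorithm, used as a black box, into a sampling planner called BloP (for Block Planning). We also give nearly matching bounds on $\beta$ in a regime where a full model does help.

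## 1 Introduction

### 1.1 Problem formulation

Consider a Markov decision process (MDP) with an arbitrary state space, $K\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Its optimal value functions $V$ and $Q$ take values in $[0,V_{\max}]$, where $V_{\max}:=1/(1-\gamma)$. Given a state $x_0$, a planner must return an *$\epsilon$-optimal action*, meaning an action $u$ with $Q(x_0,u)\ge V(x_0)-\epsilon$.

Each state-action pair has at most $N\ge2$ next states. To allow for structure in the transitions, fix a set $\mathcal P$ of probability vectors of length $N$. We assume that $\mathcal P$ is closed under permutation of coordinates and contains a vector with at least two positive entries. Let $\mathcal M(\mathcal P)$ be the class of MDPs whose next-state distributions, padded with zeros, all lie in $\mathcal P$. Taking the whole simplex $\mathcal P=\Delta_N$ gives the setting of Szörényi, Kedenburg and Munos [19]. Smaller sets describe, for example, almost deterministic systems.

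We compare three kinds of access.

- **Generative model.** A call at $(x,u)$ returns a reward sample and a next-state sample.
- **Full model.** A call at $(x,u)$ returns the mean reward and all next states with their probabilities.
- **Pure search.** The whole planning tree, with all its probabilities, is given for free. Only the rewards are hidden. They are deterministic, and a call reveals any one of them.

In the first two cases, calls can be made at $x_0$ and at states returned earlier, and states can be tested for equality.

Let $S_{\rm gen}(\epsilon)$, $S_{\rm full}(\epsilon)$ and $S_{\rm search}(\epsilon)$ be the smallest budgets of calls with which a randomized planner returns an $\epsilon$-optimal action with probability at least $2/3$ on every problem of the class. Each kind of access can simulate the preceding one, using the mean as a deterministic reward. Hence
$$S_{\rm search}(\epsilon)\le S_{\rm full}(\epsilon)\le S_{\rm gen}(\epsilon).\tag{1}$$

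### 1.2 Related work

Sparse sampling [13] was the first planner whose cost does not depend on the number of states. For deterministic transitions, the effect of noise is understood. The worst-case exponent of $1/\epsilon$ is $\log K/\log(1/\gamma)$ with exact rewards [11], and the maximum of this number and $2$ with noisy rewards [5].

For stochastic transitions, OP-MDP [6] uses a full model and has exponent $\log\kappa/\log(1/\gamma)$, where $\kappa\le KN$ is a problem-dependent branching factor. StOP [19] needs only a generative model and has exponent $2+\log\kappa/\log(1/\gamma)$ for a related $\kappa$. Its authors attribute the extra $2$ to sampling. They also observe that StOP can beat OP-MDP despite having less information, because it is allowed to fail with small probability. These two observations lead to our question: if both planners may randomize, what is the model worth?

TrailBlazer [10] lowered the worst-case generative exponent to $\max(2,\log(KN)/\log(1/\gamma))$. This relates its upper bound to that of OP-MDP, but both can be far from optimal (Section 1.3). Later work gives gap-dependent bounds [12], polynomial bounds independent of $N$ by multilevel Monte Carlo [2], and exact exponents for certain smooth MDPs on a cube [3]. Access with known transitions is considered in [9]. We know of no earlier comparison of the optimal exponents for general stochastic transitions, nor of a proof that they exist.

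Our method draws on composition theorems for randomized query complexity [1, 4]. From that literature we borrow the simulation of an inner instance without knowing its answer, and the use of XOR to hide the answer. The product inequality we need is a version of those in [16, 18].

### 1.3 The main results of the paper

We prove that there is a number $\beta=\beta(K,\mathcal P,\gamma)$ such that
$$S_{\rm search}(\epsilon)=(1/\epsilon)^{\beta+o(1)},\qquad S_{\rm full}(\epsilon)=(1/\epsilon)^{\beta+o(1)},\qquad S_{\rm gen}(\epsilon)=(1/\epsilon)^{\max(2,\beta)+o(1)}.\tag{2}$$
Thus the exponent of planning from samples is the larger of the exponent of search and the exponent of estimating one mean. Every upper bound for noiseless search transfers to the generative model. Every generative lower bound with exponent above $2$ transfers to noiseless search. Some specific cases follow.

- **Moderate and large discount factors.** Always $\beta\ge\log K/\log(1/\gamma)$. So the three exponents coincide when $K\gamma^2\ge1$, which covers every $\gamma\ge1/\sqrt2$.

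- **Small discount factors.** If $\beta<2$, the generative complexity at confidence $1-\delta$ is $\Theta(\epsilon^{-2}\log(1/\delta))$, and a full model is polynomially better.

- **Many next states.** For $\mathcal P=\Delta_N$ and $\gamma^2$ below a constant times $1/(K\ln K\ln^2N)$, the exponent $\beta$ equals $\log(KN)/\log(\sqrt N/\gamma)$, up to constant and logarithmic factors multiplying $KN$. For example, fix $K$, let $\gamma=N^{-1/10}$ and let $N\to\infty$. The worst-case exponent of StOP's bound tends to $12$, and those of OP-MDP and TrailBlazer tend to $10$. The optimal exponent is $2$ with a generative model and tends to $5/3$ with a full model.

- **Unknown transition structure.** One planner attains the exponent $\max(2,\beta(K,\mathcal P,\gamma))$ for all $\mathcal P$ simultaneously.

One cannot prove (2) by running a search algorithm on estimated rewards. A query at depth $d$ would need about $(\gamma^d/\epsilon)^2$ samples, and an optimal search algorithm may spend much of its budget at shallow depths. The proof has to make an unknown algorithm economical at every precision at once.

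### 1.4 The structure of the paper

Section 2 presents BloP, and Section 3 states its guarantees and the main theorem. Section 4 considers running time, and Section 5 discusses extensions and limits. The proofs are in Appendices A–E.

## 2 BloP: Block Planning

### 2.1 Planning trees, blocks and readers

A *planning tree* is an infinite tree in which action nodes and transition nodes alternate, starting with an action node. An action node has $K$ children. A transition node has $N$ children and carries a probability vector. In a *$\mathcal P$-tree*, all these vectors lie in $\mathcal P$.

An *instance* of pure search is a $\mathcal P$-tree together with a reward function $r$ from its transition nodes to $[0,1]$. It is an MDP in $\mathcal M(\mathcal P)$, and its *value* is the optimal value of the root.

Let $H(\epsilon)$ be the least integer with the following property. For every $\mathcal P$-tree, some randomized algorithm makes at most $H(\epsilon)$ reward queries and, for every $r$, estimates the value within $\epsilon$ with probability at least $2/3$. Define
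$$\beta:=\liminf_{\epsilon\to0}\frac{\log H(\epsilon)}{\log(1/\epsilon)}.\tag{3}$$

A *block* $\tau$ of depth $L$ consists of the first $L$ action-transition rounds of a planning tree. It has $\Lambda:=(KN)^L$ leaves. It is a *$\mathcal P$-block* if its vectors lie in $\mathcal P$.

For $v\in\mathbb R^\Lambda$, let $F_\tau(v)$ be the root value obtained by placing $v$ on the leaves and taking maxima and expectations, without rewards or discounting. The map $F_\tau$ is $1$-Lipschitz in the supremum norm. It commutes with adding a constant and with multiplying by a positive constant.

**Definition.** A *reader* for $\tau$ with $J$ columns, error $\alpha$ and budgets $c_1,\dots,c_J$ is a randomized procedure with access to a table $(y_{\ell,j})$, indexed by leaves $\ell$ and by $1\le j\le J$, such that:

1. It always reads at most $c_j$ entries of column $j$.
2. If $v\in[-\frac12,\frac12]^\Lambda$ and $|y_{\ell,j}-v_\ell|\le2^{-j-3}$ for all $\ell,j$, then its output is within $\alpha$ of $F_\tau(v)$ with probability at least $3/5$.

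A good reader needs precise values at only a few leaves. The next lemma, a truncated form of reward shaping [15], lets the same reader work at every scale.

**Lemma 1.** *For every block $\tau$ of depth $L$, every $\hat z\in\mathbb R^\Lambda$ and every $R>0$, one can compute $o\in\mathbb R^\Lambda$ with $\|o\|_\infty\le2LR$ such that*
$$F_\tau(\hat z+e)=F_\tau(\hat z)+F_\tau(o+e)\qquad\text{whenever }\|e\|_\infty\le R.$$

### 2.2 The algorithm

The parameters of BloP are positive integers $L,J,c_1,\dots,c_J$ and a positive rational $\alpha$. They do not depend on $\epsilon$. Put
$$\lambda_0:=\frac{\gamma^{-L}}{12L\alpha},\qquad\lambda_j:=\frac{\gamma^{-L}2^{-j-4}}{\alpha}\quad(1\le j\le J).\tag{4}$$
The parameters are *admissible* if $\alpha\ge2^{-J-3}$ and $\lambda_j\ge2$ for $0\le j\le J$. Let $m$ be the least odd integer above $200\ln(100\Lambda(J+1))$.

#### 2.2.1 Learning one block

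Given $x$ and $\epsilon<V_{\max}$, let $\zeta:=\min(\alpha,1)\,\epsilon/(2LV_{\max})$. The procedure Learn$(x,\epsilon)$ builds a block $\hat\tau$ of depth $L$ downwards from $x$. At each transition node it draws
$$\left\lceil2\zeta^{-2}\ln(100\cdot2^{N+1}\Lambda^2)\right\rceil$$
samples and records their mean reward. The distinct next states observed become children, with their empirical probabilities. The remaining children have probability zero. They and their descendants are *dummy* nodes, which carry arbitrary vectors and are never sampled.

Each real leaf $\ell$ has a state $x_\ell$. Let $\hat r_\ell$ be the discounted sum of the empirical rewards on the path to $\ell$, and define
$$z_\ell:=\hat r_\ell+\gamma^LV(x_\ell).$$
For dummy leaves, put $z_\ell:=0$. With a full model, Learn makes one call per transition node and uses the exact quantities.

#### 2.2.2 Evaluating one block

The procedure Leaf$(\ell,j)$ estimates $z_\ell$. It returns $\hat r_\ell$ plus $\gamma^L$ times the median of $m$ independent runs of BloP$(x_\ell,\lambda_j\epsilon)$. For a dummy leaf it returns $0$.

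**Algorithm 1: BloP$(x,\epsilon)$**

1. If $\epsilon\ge V_{\max}$, return $0$.
2. Let $\hat\tau:=$ Learn$(x,\epsilon)$, $W:=\epsilon/(2\alpha)$ and $R:=W/(6L)$.
3. Set $\hat z_\ell:=$ Leaf$(\ell,0)$ for every leaf $\ell$.
4. Compute $o$ from Lemma 1 for $\hat\tau$, $\hat z$ and $R$.
5. Define $y_{\ell,j}:=(o_\ell+\text{Leaf}(\ell,j)-\hat z_\ell)/W$. Compute an entry only when it is first read.
6. If $\hat\tau$ has a reader with $J$ columns, error $\alpha$ and budgets $c_j$, run one and call its output $f$. Otherwise read all of column $J$ and set $f:=F_{\hat\tau}(y_{\cdot,J})$.
7. Return $F_{\hat\tau}(\hat z)+Wf$.

## 3 Analysis

Consistency does not depend on $\mathcal P$ or on a good choice of parameters (see Appendix A).

**Theorem 2.** *With admissible parameters, on every MDP in $\mathcal M(\Delta_N)$, BloP$(x,\epsilon)$ returns a number within $\epsilon$ of $V(x)$ with probability at least $0.55$.*

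The central step is to show that good readers exist (Appendices B and C).

**Theorem 3.** *Let $q'>\beta$. There are a constant $C$ and infinitely many integers $n$ with the following property. If $1\le L\le n$ and $J:=n-\lceil L\log_2(1/\gamma)\rceil\ge1$, then every $\mathcal P$-block of depth $L$ has a reader with $J$ columns, error $n^C2^{-J}$ and budgets $n^C2^{(n-j)q'}$.*

The reader runs an optimal search algorithm, at accuracy $2^{-n}$, on a fictitious tree whose top is the given block. Below each leaf, the $j$-th digit of the leaf's value is stored in *locks*. A lock is a search instance that reveals almost nothing about its content until it has received about $H(2^{-j})$ queries.

The search algorithm can therefore open only about $H(2^{-n})/H(2^{-j})$ locks of level $j$. Closed locks can be simulated without knowing their contents. So the reader consults its table only when a lock is opened.

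Theorem 3 gives the sample complexity bound and the main result (Appendix D).

**Theorem 4.** *There is a planner, given only $K,N,\gamma$, $\epsilon\le1$, $\delta\le\frac12$ and a generative model, that returns an $\epsilon$-optimal action with probability at least $1-\delta$ on every MDP in $\mathcal M(\Delta_N)$. For every $\mathcal P$ and every $q>\beta(K,\mathcal P,\gamma)$ with $q\ge2$, its expected number of calls on $\mathcal M(\mathcal P)$ is at most*
$$A\,\epsilon^{-q}\ln(1/\delta),$$
*where $A$ depends only on $K,\mathcal P,\gamma,q$. With a full model, the same holds without the restriction $q\ge2$.*

**Theorem 5 (main result).** *For all $K$, $\mathcal P$ and $\gamma$ as in Section 1.1, the three identities in (2) hold with $\beta$ defined by (3).*

Finally, we locate $\beta$ (Appendix E).

**Theorem 6.** *For every $\mathcal P$,*
$$\frac{\log K}{\log(1/\gamma)}\le\beta\le\frac{\log(KN)}{\log(1/\gamma)}.$$
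*There are universal constants $c_0,C_0>0$ such that, for $\mathcal P=\Delta_N$,*
$$\frac{\log(c_0KN)}{\log(\sqrt N/\gamma)}\le\beta\le\frac{\log(C_0KN\ln K\ln^2N)}{\log(\sqrt N/\gamma)}.\tag{5}$$
*The lower bound in (5) always holds. The upper bound holds whenever it is at most $2$.*

## 4 Efficiency

Fix $\mathcal P$ and $q$, and use the parameters of Appendix D. The error bound there leaves a slack of $\alpha/4$, so step 6 needs readers only for a finite net of $\mathcal P$-blocks. These readers do not depend on $\epsilon$. Apart from sampling and recursion, each invocation then performs a constant number of arithmetic operations. The running time is proportional to the number of calls, and the memory holds $O(\log(1/\epsilon))$ states and numbers.

The constants, however, are very large, and the readers come from an existence argument. BloP is a tool for identifying the optimal exponent and is not proposed for practical use.

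## 5 Concluding remarks

In the minimax sense, sampling affects the exponent of planning only by imposing the Monte Carlo floor of $2$. This floor enters the upper bound at a single point, the cost of Learn. If another simulator estimates one reward and one transition vector to accuracy $\zeta$ at cost $O(\zeta^{-\rho})$, for each fixed confidence, the same proof gives exponent at most $\max(\rho,\beta)$.

Three questions remain. We have no closed form for $\beta$ in general, although Theorem 5 reduces this to a problem without noise or unknown dynamics. We do not determine the subpolynomial factors in (2) when $\beta\ge2$. Our bounds also adapt to the transitions but are worst-case over the rewards, so they do not replace the reward-dependent bounds of [10, 12, 19].

---

# Supplementary material

## A Proof of the consistency result (Theorem 2)

*Proof of Lemma 1.* For an action node $s$, let $E(s)$ be its value under $\hat z+e$ minus its value under $\hat z$. Then $|E(s)|\le R$. Let $\Delta(s,u)\ge0$ be the suboptimality gap of action $u$ at $s$ under $\hat z$. At every inner action node,
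$$E(s)=\max_u\Big(-\Delta(s,u)+\sum_{s'}p(s'\mid s,u)E(s')\Big).$$
A term with gap $0$ is at least $-R$. A term with gap at least $2R$ is at most $-R$, and remains so if its gap is replaced by $2R$. The recursion therefore still holds with $\min(\Delta,2R)$ in place of $\Delta$.

Let $-o_\ell$ be the sum of these truncated gaps on the path to $\ell$. Moving the additive constants down to the leaves gives $E(\text{root})=F_\tau(o+e)$. $\square$

**Lemma 7.** *With probability at least $1-1/(100\Lambda)$, the output of Learn$(x,\epsilon)$ satisfies both of the following.*

*(a) $|F_{\hat\tau}(z)-V(x)|\le\epsilon/2$.*

*(b) If the MDP is in $\mathcal M(\mathcal P)$, some $\mathcal P$-block $\tau$ satisfies $|F_\tau-F_{\hat\tau}|\le\alpha/4$ on $[-\frac12,\frac12]^\Lambda$.*

*Proof.* Condition on the state of a sampled transition node, and suppose it receives $t$ samples. By Hoeffding's inequality and a union bound over sets of next states, its mean reward is $\zeta$-accurate and its probability vector is $\zeta$-accurate in $\ell_1$, except with probability $2^{N+1}e^{-t\zeta^2/2}\le1/(100\Lambda^2)$. There are at most $\Lambda$ transition nodes. Assume that all the sampled ones are accurate.

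Applied to the true $V$, an empirical Bellman backup errs by at most $\zeta+\gamma\zeta V_{\max}=\zeta V_{\max}$. The number $F_{\hat\tau}(z)$ is the result of $L$ rounds of such backups. Its error is at most $L\zeta V_{\max}\le\epsilon/2$, which proves (a).

For (b), give $\tau$ the true probabilities at the sampled nodes, placing unobserved next states in dummy positions. Below dummy positions use any vectors of $\mathcal P$. We may use the same vectors there in $\hat\tau$, since this does not change $F_{\hat\tau}$. Corresponding vectors now differ by at most $\zeta$ in $\ell_1$. Hence $|F_\tau-F_{\hat\tau}|\le L\zeta/2\le\alpha/4$ on the cube. $\square$

*Proof of Theorem 2.* The claim is clear for $\epsilon\ge V_{\max}$. Each recursive call at least doubles $\epsilon$, so the recursion terminates and we may assume the claim for these calls.

Computing the whole table in advance would not change the law of the output. Each median fails with probability at most $e^{-m/200}$. So all of them, at most $\Lambda(J+1)$ in number, are accurate with probability at least $0.99$.

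On this event, (4) gives $\|z-\hat z\|_\infty\le R$. Put $v:=(o+z-\hat z)/W$. Then
$$\|v\|_\infty\le\frac{2L+1}{6L}\le\frac12,\qquad|y_{\ell,j}-v_\ell|\le\frac{\gamma^L\lambda_j\epsilon}{W}=2^{-j-3}.$$
In either branch of step 6, $|f-F_{\hat\tau}(v)|\le\alpha$ with conditional probability at least $3/5$. Lemma 1 gives $F_{\hat\tau}(z)=F_{\hat\tau}(\hat z)+WF_{\hat\tau}(v)$. By Lemma 7(a), the total error is at most $W\alpha+\epsilon/2=\epsilon$, with probability at least $3/5-0.02>0.55$. $\square$

## B Construction of the locks

In Appendices B–D, $n\ge2$, and $C$ denotes constants that depend only on $K,\mathcal P,\gamma,q,q'$ and may change from line to line. Write $H_j:=H(2^{-j})$. This sequence is nondecreasing. Also $H_1\ge1$, because values range over $[0,V_{\max}]$ and $V_{\max}>1$.

### B.1 Combining instances

Fix $\pi\in\mathcal P$ with $\pi_1\ge\pi_2>0$, and let $\theta:=\gamma\pi_2$. From four instances $I_1,\dots,I_4$ with values $V_1,\dots,V_4$, we build one with value
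$$\theta\max(V_1+V_2,\;V_3+V_4).\tag{6}$$

Take a new root whose transition nodes all have vector $\pi$ and reward $0$. Under action 1, the first child is $I_1$ with its rewards multiplied by $\pi_2/\pi_1$, and the second child is $I_2$. Under action 2, place $I_3$ and $I_4$ in the same way. Every other child is the root of a fixed $\mathcal P$-tree with zero rewards.

The new tree depends only on the four trees. A query to the new instance requires at most one query to one of the $I_i$. With zero instances as operands, (6) also yields $\theta(V_1+V_2)$ and $\theta\max(V_1,V_3)$.

### B.2 A product inequality

Let $\sigma$ be a finitely supported signed measure on reward functions, or on tuples of them. A deterministic decision tree partitions its inputs into cells, one per leaf. Define the seminorm
$$\|\sigma\|_t:=\max\sum_{\text{cells }B}|\sigma(B)|,$$
where the maximum is over decision trees with at most $t$ queries.

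A probability measure has seminorm $1$. For probability measures $\mu_0,\mu_1$, the output laws of any randomized $t$-query algorithm are within total variation distance $\frac12\|\mu_1-\mu_0\|_t$.

**Claim 8.** $\|\sigma\otimes\sigma'\|_t\le\|\sigma\|_t\|\sigma'\|_t$.

*Proof.* Consider decision trees that make, on every path, at most $t$ queries to the first factor and $t'$ to the second. We bound their sum over cells by $\|\sigma\|_t\|\sigma'\|_{t'}$, by induction on $t+t'$.

This is clear for a tree with no query. Otherwise assume, by symmetry, that the first query goes to the first factor. Let $\sigma_a$ be the restriction of $\sigma$ to the inputs giving answer $a$. By induction, the sum is at most $\sum_a\|\sigma_a\|_{t-1}\|\sigma'\|_{t'}$. Attaching optimal trees for the $\sigma_a$ below that query shows that $\sum_a\|\sigma_a\|_{t-1}\le\|\sigma\|_t$. $\square$

### B.3 From hard instances to locks

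A *$(g,w,t,\eta)$-pair* consists of a $\mathcal P$-tree, a real number $a$, and finitely supported distributions $\mu_0,\mu_1$ on reward functions of the tree, such that:

- for $b\in\{0,1\}$, every instance in the support of $\mu_b$ has value within $wg$ of $a+bg$;
- $\|\mu_1-\mu_0\|_t\le\eta$.

**Lemma 9.** *Let $1\le j\le n$ and $w:=1/(32n^2)$. There is a $(2^{-j-3},w,t_j,\frac14)$-pair with $t_j+1\ge n^{-C}H_j$.*

*Proof.* Take a tree on which accuracy $2^{-j}$ requires $H_j$ queries. Set the rewards beyond some depth to zero and round the others to a finite grid containing $0$ and $1$. Choose the depth and the grid so that no value changes by more than $2^{-j-1}$. Let $\mathcal R$ be the resulting finite set of reward functions. A query to a rounded function costs at most one query to the original.

For real $a$ and $g\ge2^{-j-3}$, define the disjoint sets
$$\mathcal R_b(a,g):=\{r\in\mathcal R:\ |V(r)-a-bg|\le wg\},\qquad b\in\{0,1\}.$$
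When both are nonempty, as they are for $(a,g)=(0,1)$, let $D(a,g)$ be the least $t$ such that $\|\mu_1-\mu_0\|_t>\frac14$ for all distributions $\mu_b$ on $\mathcal R_b(a,g)$. It is at least $1$ and at most the number of rewards kept.

Let $D$ be the largest $D(a,g)$. By minimality, there is a $(g,w,D-1,\frac14)$-pair with $g\ge2^{-j-3}$. Scaling down its rewards makes $g=2^{-j-3}$. It remains to show that $H_j\le n^CD$.

*Tests.* Fix $(a,g)$ with both sets nonempty. Consider the finite game in which one player picks a $D$-query decision tree $\phi$ with outputs in $\{0,1\}$, the other picks $(r_0,r_1)\in\mathcal R_0\times\mathcal R_1$, and the payoff is $\phi(r_1)-\phi(r_0)$.

Against a mixed strategy with marginals $\mu_0,\mu_1$, the first player can obtain $\frac12\|\mu_1-\mu_0\|_D>\frac18$. By the minimax theorem, some randomized $\phi$ satisfies $\mathbb E\phi(r_1)\ge\mathbb E\phi(r_0)+\frac18$ for all $r_0,r_1$. Repeating it gives a test with $O(D\log n)$ queries that identifies $b$ on $\mathcal R_b$, with any prescribed error probability that is inverse polynomial in $n$. If one of the two sets is empty, a constant answer is such a test.

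*Estimation.* We use a tournament, as in hypothesis selection [8]. Suppose $r\in\mathcal R$ and $V(r)$ is known to lie in an interval of length $h>2^{-j}$. Place $8/w+1$ equally spaced points in it, including its endpoints. For every two points $a<a'$ with $a'-a\ge h/8$, run the test for $(a,a'-a)$ to pick a winner.

Unless a test errs, the point nearest to $V(r)$ wins all its tests, because it is within $wh/16$ of $V(r)$. Any point that wins all its tests is then within $h/8$ of that point, and so within $h/4$ of $V(r)$. This halves the interval.

Starting from $[0,V_{\max}]$, after $j+O(1)$ rounds the midpoint is within $2^{-j-1}$ of the rounded value, hence within $2^{-j}$ of the original value. There are $O(n^5)$ tests in total, so the failure probability can be kept below $1/3$. Thus $H_j=O(Dn^5\log n)$. $\square$

The next step computes an XOR using only maxima and expectations.

**Claim 10.** *If there is a $(g,w,t,\eta)$-pair, then there is a $(\theta g,2w,t,2\eta^2)$-pair.*

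*Proof.* Put $\nu_i:=\mu_i\otimes\mu_{1-i}$. To encode a bit $b$, draw a uniform bit $i$ and set $i':=i\oplus b$. Draw $(I_1,I_3)\sim\nu_i$ and $(I_4,I_2)\sim\nu_{i'}$ independently, and apply (6). Up to an error of $2w\theta g$, the value is
$$\theta\big(2a+g\max(i+1-i',\,1-i+i')\big)=\theta(2a+g)+b\,\theta g.$$

With $\sigma:=\mu_1-\mu_0$, we have $\nu_1-\nu_0=\sigma\otimes\mu_0-\mu_0\otimes\sigma$. Claim 8 gives $\|\nu_1-\nu_0\|_t\le2\eta$. The laws of the four instances for $b=1$ and $b=0$ differ by $-\frac12(\nu_1-\nu_0)\otimes(\nu_1-\nu_0)$. By Claim 8 again, this has seminorm at most $2\eta^2$. $\square$

**Corollary 11.** *There is $g\ge n^{-C}$ such that, for each $1\le j\le n$, there is a $(g2^{-j},\frac1{16},t_j,2^{-n^2})$-pair with $t_j+1\ge n^{-C}H_j$.*

*Proof.* Apply Claim 10 to the pair of Lemma 9 a total of $s$ times, where $n^2\le2^s<2n^2$. Each application squares $2\eta$, which starts at $\frac12$. The final $w$ is at most $\frac1{16}$, and $g=\theta^s/8\ge n^{-C}$. $\square$

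We call a copy of this pair a *lock of level $j$*, and denote its data by $a_j,\mu_{j,0},\mu_{j,1}$.

## C Proof of the existence of readers (Theorem 3)

By (3) and the monotonicity of $H$, the positive sequence $H_n2^{-nq'}$ has limit inferior $0$. It therefore reaches a new minimum infinitely often. Take a large $n$ at which it does. Then
$$H_n/H_j\le2^{(n-j)q'}\qquad(1\le j\le n).\tag{7}$$
Fix $L$, $J$ and a $\mathcal P$-block $\tau$ as in the theorem.

### C.1 The fictitious instance

Below each leaf of $\tau$, place two locks of each level $1,\dots,J$. Add their values by a complete binary tree of the sums from Section B.1, of depth $d:=\lceil\log_2(2J)\rceil$, padded with zero instances. Give $\tau$ zero rewards. The result is a $\mathcal P$-tree $T$ that does not depend on the table.

Fix a table $y$ and a vector $v$ as in the definition of a reader. The *ideal* random reward function on $T$ is drawn as follows, separately for each leaf $\ell$. Start with $s_{\ell,0}:=0$. For $j=1,\dots,J$:

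1. Let $e_j\in\{-1,0,1\}$ be nearest to $2^j(y_{\ell,j}-s_{\ell,j-1})$, with a fixed rule for ties. Assign the two locks of level $j$ the bits $(0,0)$, $(1,0)$ or $(1,1)$, so that their sum is $e_j+1$.
2. Draw the rewards of each lock independently from $\mu_{j,b}$, where $b$ is its bit. Write the two values as $a_j+g2^{-j}\xi$ and $a_j+g2^{-j}\xi'$.
3. Set $s_{\ell,j}:=s_{\ell,j-1}+2^{-j}(\xi+\xi'-1)$.

The values of the locks are only approximately prescribed, but later digits correct the discrepancy.

**Claim 12.** $|v_\ell-s_{\ell,j}|\le\frac34\,2^{-j}$ *for* $0\le j\le J$.

*Proof.* This holds for $j=0$. Assume it for $j-1$ and put $h:=2^j(v_\ell-s_{\ell,j-1})$, so that $|h|\le\frac32$. The digit $e_j$ is nearest to a number $\hat h$ with $|\hat h-h|\le\frac18$.

If $|\hat h|\le\frac32$, then $|h-e_j|\le\frac58$. Otherwise $\frac{11}8\le|h|\le\frac32$ and $e_j$ is the sign of $h$, so the same bound holds. Finally $|\xi+\xi'-1-e_j|\le\frac18$, and $\frac58+\frac18=\frac34$. $\square$

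The subtree below $\ell$ has value $a^*+\omega s_{\ell,J}$, where
$$\omega:=\theta^dg\ge n^{-C},\qquad a^*:=\theta^d\sum_{j=1}^J(2a_j+g2^{-j}).$$
So the whole instance has value $\gamma^L(a^*+\omega F_\tau(s_{\cdot,J}))$.

Let $\mathcal A$ be a search algorithm for $T$ with accuracy $2^{-n}$ and at most $H_n$ queries. From its output $\hat V$, form
$$f:=(\gamma^{-L}\hat V-a^*)/\omega.$$
Since $\gamma^{-L}2^{-n}\le2^{-J}$, on the ideal instance we have, with probability at least $2/3$,
$$|f-F_\tau(v)|\le2^{-J}/\omega+2^{-J}\le n^C2^{-J}.\tag{8}$$

### C.2 Simulating the instance

The reader runs $\mathcal A$ and returns $f$. Queries outside the locks have answer $0$. All locks start *closed*.

A closed lock of level $j$ answers its first $t_j$ queries by sampling from $\mu_{j,0}$, conditioned on its earlier answers. When it receives one more query, the reader first *opens* all closed locks of the same leaf whose level is at most $j$, in increasing order of level.

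To open a lock of level $i$ at leaf $\ell$, the reader reads $y_{\ell,i}$ and computes the bit $b$ by the ideal rule. This is possible because the lower levels are already open. It then draws the entire reward function of the lock from $\mu_{i,b}$, conditioned on the answers already given. If those answers have probability zero under $\mu_{i,b}$, it uses $\mu_{i,0}$ instead. An open lock answers from the function drawn.

*Budgets.* The entry $y_{\ell,i}$ is read only if some lock of leaf $\ell$, of level $j\ge i$, has received $t_j+1\ge n^{-C}H_i$ queries. There are at most $H_n$ queries in total. By (7), whatever the table, the number of entries read in column $i$ is at most
$$n^CH_n/H_i\le n^C2^{(n-i)q'}.$$

*Correctness.* List the $2J\Lambda$ locks in nondecreasing order of level. In experiment $E_k$, the first $k$ locks are drawn at the outset by the ideal rule and always answer from the functions drawn. The other locks are simulated as above. Opening is triggered by the same rule for all locks, but does not change a lock that is already drawn. When $\mathcal A$ stops, open all remaining locks in order. Then $E_0$ has the output of the reader, and $E_{2J\Lambda}$ is the ideal experiment.

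Compare $E_{k-1}$ and $E_k$, conditionally on the first $k-1$ locks. These locks and the fixed table determine the bit $b$ of lock $k$. Let $j$ be its level.

Before lock $k$ is opened, the experiment interacts with it only through at most $t_j$ queries. Indeed, its value is needed only to open higher-level locks of the same leaf, and that happens later. The history up to its opening is thus the output of one randomized $t_j$-query algorithm, run on $\mu_{j,0}$ in $E_{k-1}$ and on $\mu_{j,b}$ in $E_k$. By Corollary 11, the two histories can be coupled to agree except with probability $2^{-n^2}$.

Given a common history, in both experiments the lock has law $\mu_{j,b}$ conditioned on its answers, and the experiments continue in the same way. So the output laws of $E_{k-1}$ and $E_k$ are within total variation distance $2^{-n^2}$.

Summing over $k$, the reader and the ideal experiment differ by at most $2n(KN)^n2^{-n^2}$, which is below $\frac1{15}$ for large $n$. Hence the reader satisfies (8) with probability at least $\frac23-\frac1{15}=\frac35$. $\square$

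## D Proof of the sample complexity (Theorems 4 and 5)

### D.1 Choice of parameters

Fix $\mathcal P$ and $\beta<q'<q$. Choose $c\in(0,1]$ with $c\log_2(KN)\le q/2$ and $c\log_2(1/\gamma)\le\frac12$. For a large $n$ given by Theorem 3, let
$$L:=\lfloor cn\rfloor,\qquad k:=\lceil L\log_2(1/\gamma)\rceil,\qquad J:=n-k.$$
Taking the constant $C$ of that theorem to be an integer, set $\alpha:=2n^C2^{-J}$ and $c_j:=\lceil n^C2^{(n-j)q'}\rceil$.

Since $\gamma^{-L}\ge2^{k-1}$, equation (4) gives $\lambda_j\ge n^{-C}2^{n-j}$ for $0\le j\le J$. Here $n-j\ge k$, and $k$ grows linearly in $n$. So the parameters are admissible for large $n$. Moreover, $m=O(n)$ and $\Lambda\le2^{nq/2}$, so
$$\Gamma:=m\Big(\Lambda\lambda_0^{-q}+\sum_{j=1}^J(c_j+1)\lambda_j^{-q}\Big)\le n^C\big(2^{-nq/2}+2^{-k(q-q')}\big).$$
Fix $n$ large enough that $\Gamma\le\frac12$.

### D.2 The cost of BloP

Let $G(\epsilon)$ be the supremum of the expected number of calls of BloP$(x,\epsilon)$, over all MDPs in $\mathcal M(\mathcal P)$ and all states $x$.

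On the event of Lemma 7, the reader for $\tau$ from Theorem 3 has error at most $\alpha/2+\alpha/4$ for $\hat\tau$. So the second branch of step 6 has probability at most $1/(100\Lambda)$, and contributes at most one entry of column $J$ in expectation.

Learn makes at most $A_0\epsilon^{-2}$ calls, with $A_0$ independent of $\epsilon$. Every recursive call uses fresh randomness. Therefore $G(\epsilon)=0$ for $\epsilon\ge V_{\max}$, and otherwise
$$G(\epsilon)\le A_0\epsilon^{-2}+m\Big(\Lambda G(\lambda_0\epsilon)+\sum_{j=1}^J(c_j+1)G(\lambda_j\epsilon)\Big).$$
If $q\ge2$, then $\epsilon^{-2}\le V_{\max}^{q-2}\epsilon^{-q}$. Using $\Gamma\le\frac12$ and $\lambda_j\ge2$, induction gives
$$G(\epsilon)\le2A_0V_{\max}^{q-2}\,\epsilon^{-q}.\tag{9}$$
With a full model, the cost of Learn is constant. The same induction then gives $G(\epsilon)=O(\epsilon^{-q})$ for every $q>\beta$.

### D.3 Proof of Theorem 4

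Enumerate the countably many admissible parameter choices as $i=1,2,\dots$. For each action $u$, add a state at which every action behaves as $u$ does at $x_0$. Its value is $Q(x_0,u)$, and the MDP stays in its class.

Planner $i$ estimates each of these $K$ values within $\epsilon/2$, using the median of $O(\ln(K2^i/\delta))$ runs of BloP with the $i$-th parameters. It returns the action with the largest estimate. By Theorem 2, it fails with probability at most $2^{-i}\delta$ on every MDP in $\mathcal M(\Delta_N)$.

Interleave these planners, giving planner $i$ the calls numbered by the odd multiples of $2^{i-1}$. Return the first answer produced. By a union bound, it is correct with probability at least $1-\delta$. For every $i$, the total cost is at most $2^i$ times that of planner $i$. Take the index of the parameters from Section D.1 and apply (9), or its full-model version. $\square$

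### D.4 Proof of Theorem 5

*Upper bounds.* Apply Theorem 4 with $\delta=0.1$, and stop the planner after five times its bound on the expected number of calls. It succeeds with probability at least $0.7$. Together with (1), this gives all three upper bounds.

*Lower bounds.* We reduce value estimation to action selection in pure search. Take an instance of value $V$ and a threshold $h\in[0,V_{\max}]$. Use (6) to combine it with an instance whose rewards all equal $(1-\gamma)h$. The root actions then have values $\theta V,\theta h,0,\dots,0$.

If action 1 is $(\theta\epsilon/2)$-optimal, then $V\ge h-\epsilon/2$. If another action is, then $V\le h+\epsilon/2$. Bisection with majority votes therefore estimates $V$ within $\epsilon$, and
$$H(\epsilon)\le O\big(\log(1/\epsilon)\log\log(1/\epsilon)\big)\,S_{\rm search}(\theta\epsilon/2).$$
By (1) and (3), all three complexities are at least $(1/\epsilon)^{\beta-o(1)}$.

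Finally, Bernoulli rewards at the root and zero rewards elsewhere form a bandit problem. With a generative model it requires $\Omega(\epsilon^{-2})$ calls at confidence $2/3$, and $\Omega(\epsilon^{-2}\log(1/\delta))$ calls for small $\delta$ [14]. $\square$

## E Worst case bounds and special cases (Theorem 6)

### E.1 General bounds

Reading all rewards down to depth $d$ costs $O((KN)^d)$ queries and gives error at most $\gamma^dV_{\max}$. This proves the first upper bound.

For the first lower bound, hide one sequence of $d$ actions. Give reward $1$ to the transition nodes reached by exactly this sequence, and $0$ elsewhere. The value is $\gamma^{d-1}$. A query tests only one sequence, so distinguishing such an instance from the zero instance takes $\Omega(K^d)$ queries.

### E.2 The lower bound in (5)

For $N<16$, the bound follows from Section E.1 if $c_0\le1/16$. Otherwise let $t\ge N/4$ be the largest even square not exceeding $N$.

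Write $\mathsf R$ for bounded-error randomized query complexity. The partial function $\mathrm{PrOR}_K$ distinguishes $K$-bit strings of weight $1$ from the zero string, and $\mathsf R(\mathrm{PrOR}_K)\ge K/3$. The partial function $\mathrm{GapMaj}_t$ distinguishes $t$-bit strings of weight $t/2+2\sqrt t$ from those of weight $t/2-2\sqrt t$, and $\mathsf R(\mathrm{GapMaj}_t)=\Theta(t)$ [4].

We use Theorem 2.1 of [7]: if a partial Boolean function $\phi$ on $k$ bits has $\mathsf R(\phi)=\Theta(k)$, then $\mathsf R(\phi\circ\psi)=\Omega(\mathsf R(\phi)\mathsf R(\psi))$ for every partial Boolean function $\psi$.

Let $\phi_0$ be a single bit, and let $\phi_{d+1}:=\mathrm{PrOR}_K\circ\mathrm{GapMaj}_t\circ\phi_d$. Two applications of that theorem per level give $\mathsf R(\phi_d)\ge(c_0KN)^d$ for a universal $c_0$.

Use transition vectors that are uniform on $t$ children. Write the input bits of $\phi_d$ as the rewards of action 1 at the reachable action nodes of depth $d$, with all other rewards zero. By induction, on the domain of $\phi_d$ the value is $a_d+g_d\phi_d$, where $a_d$ is a constant and
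$$g_d=(4\gamma/\sqrt t)^d\ge(\gamma/\sqrt N)^d.$$
Hence $H\big((\gamma/\sqrt N)^d/3\big)\ge(c_0KN)^d$, which gives the bound.

### E.3 The upper bound in (5)

Let $q\le2$ be the right side of (5). Equivalently,
$$C_0K\ln K\,\ln^2N\cdot N^{1-q/2}\gamma^q=1.\tag{10}$$
For each action node $s$ we build an estimator $X(s,\epsilon)$ of its value, with root mean square error at most $\epsilon$ and expected cost at most $A\epsilon^{-q}$. The construction uses randomized multilevel corrections [17]. For $\epsilon\ge V_{\max}$, let $X:=0$. Otherwise put
$$h:=\lfloor\log_4N\rfloor,\qquad\eta:=\frac{\epsilon}{5\gamma\sqrt{2+9h}}.$$
For large $C_0$, (10) implies $\eta\ge2\epsilon$, so we may argue by induction.

*Transition nodes.* Let the children $s_i$ have probabilities $p_i$, and put $h_i:=\lfloor\log_4\min(1/p_i,N)\rfloor$. Define
$$Y_i:=X(s_i,2^{h_i}\eta)+\sum_{0\le k<h_i}4^{h_i-k}B_{i,k}\big(X(s_i,2^k\eta)-X(s_i,2^{k+1}\eta)\big),$$
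where $B_{i,k}$ is Bernoulli with mean $4^{k-h_i}$. All the random variables are independent, and a difference is computed only if $B_{i,k}=1$.

The expectation telescopes, so $Y_i$ has bias at most $\eta$. Its variance is at most $4^{h_i}(1+9h)\eta^2$. Since $\sum_ip_i^24^{h_i}\le1$, the action-value estimate $r+\gamma\sum_ip_iY_i$ has root mean square error at most $\gamma\eta\sqrt{2+9h}=\epsilon/5$.

*Action nodes.* Let $b$ be the least odd integer above $\log_2K+3$. For each action take the median of $b$ independent estimates, and let $X(s,\epsilon)$ be the largest median. For $a\ge4$, Markov's inequality and a union bound show that the error exceeds $a\epsilon/5$ with probability at most $K(2/a)^b\le8/a^3$. The mean square error is therefore at most
$$\frac{\epsilon^2}{25}\Big(16+\int_4^\infty\frac{16}{a^2}\,da\Big)\le\epsilon^2.$$

*Cost.* We have $\sum_i4^{-h_i}\le4\sum_i\max(p_i,1/N)\le8$. The expected cost is thus at most
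$$Kb\Big(1+\sum_i\sum_{k=0}^{h_i}2\cdot4^{k-h_i}A(2^k\eta)^{-q}\Big)\le Kb+400\,Kb\,(h+1)(2+9h)N^{1-q/2}\gamma^qA\epsilon^{-q}.$$
For a large universal $C_0$, (10) bounds the last term by $\frac12A\epsilon^{-q}$. Taking $A:=2KbV_{\max}^q$ closes the induction. Markov's inequality, applied to the squared error and to the cost, gives $H(\epsilon)=O(\epsilon^{-q})$. Hence $\beta\le q$. $\square$
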